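\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\la{\langle}
\def\ra{\rangle}
\def\e{\varepsilon}
\def\ws{\overset{*}{\rightharpoonup}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{\bf The Continuum Limit of $\ell^{1-2}$ Regularization with Sharp Actuator Counts in Elliptic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\small\noindent{\bf Abstract.} The control cost $L^{1-2}=\|\cdot\|_{L^1}-\|\cdot\|_{L^2}$ has been proposed as a function space version of the sparsity penalty $\ell^{1-2}$. We ask what the continuum limit of $\ell^{1-2}$ actually is, and how many actuators it selects in elliptic optimal control. The limit is not $L^{1-2}$, whose optimal supports do not shrink to zero even for large weights $\beta$. It is the total variation of a measure minus the $\ell^2$ norm of its atoms. For this cost and $n=2,3$, every local minimizer consists of $O(\beta^{-2n/(4-n)})$ point actuators as $\beta\to0$. This bound is sharp over bounded sets of targets, and it holds for finite element discretizations uniformly in the mesh size. For regular reachable targets, the number of actuators of every local minimizer has the exact order $\beta^{-2n/(8-n)}$. In the plane, given the recently constructed Cohn--Kumar auxiliary functions, we also find the exact constants for nonnegative sources and show that global minimizers have asymptotically the distance distribution of a triangular lattice.\\[0.03in]
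{\bf Keywords.} difference-of-convex regularization, PDE-constrained optimization, sparse controls, Radon measures, actuator placement, finite element discretization\\
{\bf Mathematics Subject Classification (2020).} 49J20, 49J45, 49K20, 49M41, 90C26}
\end{quote}

\section{Introduction}\label{sec:intro}

Sparsity-promoting control costs are a standard tool for deciding where to place actuators in a distributed system. Stadler \cite{Stadler} used the $L^1$ norm for this purpose, and the total variation norm of measures was later used in \cite{ClasonKunisch,CCK} in order to admit point actuators. In compressed sensing, the nonconvex penalty
\[
\ell^{1-2}(m):=\|m\|_1-\|m\|_2,\qquad m\in\R^d,
\]
often produces sparser vectors than the $\ell^1$ norm \cite{Yin}. This led Zhang et al.\ \cite{ZSYD} and Khanh et al.\ \cite{Khanh} to study elliptic control problems with the cost
\[
L^{1-2}(u):=\|u\|_{L^1(\Omega)}-\|u\|_{L^2(\Omega)}
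\]
and to design inexact DC (difference-of-convex) algorithms for them.

The passage from $\ell^{1-2}$ to $L^{1-2}$ is made by analogy, and the two functionals scale differently. If $u$ is piecewise constant on a mesh and $m_T:=\int_Tu\,dx$ is the strength of the actuator in the cell $T$, then
\[
L^{1-2}(u)=\sum_T|m_T|-\Big(\sum_T\frac{m_T^2}{|T|}\Big)^{1/2}.
\]
The weight of the concave term blows up under refinement. We therefore ask: {\em what is the continuum limit of $\ell^{1-2}$, and how sparse are its optimal controls?}

We first show that $L^{1-2}$ puts a {\em floor} under the measure of the optimal support, and that the $\Gamma$-limit of $\ell^{1-2}$ applied to the actuator strengths is
\begin{equation}\label{eq:Phi}
\Phi(\mu):=\|\mu\|_1-\|\mu\|_2,\qquad \|\mu\|_1:=|\mu|(K),\quad \|\mu\|_2:=\Big(\sum_{x\in K}\mu(\{x\})^2\Big)^{1/2}.
\end{equation}
Here $\mu$ belongs to the space $\M(K)$ of finite signed measures on a compact control region $K\subset\Omega\subset\R^n$. With $S$ denoting the solution operator of the Poisson equation, the limiting control problem is
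\begin{equation}\label{eq:P}
\underset{\mu\in\M(K)}{\operatorname{minimize}}\quad J(\mu):=\frac12\|S\mu-y_d\|_{L^2(\Omega)}^2+\beta\Phi(\mu).
\end{equation}
The quadratic control cost and the pointwise bounds of \cite{Khanh} are omitted in \eqref{eq:P}, since both exclude point actuators.

Our main contribution is to determine the number $N$ of actuators for {\em every local minimizer} of \eqref{eq:P}. For any $y_d\in L^2(\Omega)$, each local minimizer is a finite sum of Dirac masses, and
\[
N\lesssim\big(1+\|y_d\|_{L^2}/\beta\big)^{2n/(4-n)}.
\]
The exponent is optimal, and the same bound holds for the number of active cells of a finite element discretization {\em independently of the mesh} (Theorems~\ref{th:count} and~\ref{th:worst}). If $y_d=Su$ for a mildly regular source $u$, which may change sign, then the actuators are spaced at the scale $(\beta/\|u\|_{L^2})^{2/(8-n)}$, and so
\[
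N\asymp\beta^{-2/3}\ \text{ for }n=2,\qquad N\asymp\beta^{-6/5}\ \text{ for }n=3
\]
(Theorem~\ref{th:main}). In the plane we go on to identify the constants and the limiting geometry for global minimizers (Theorem~\ref{th:lattice}). That last theorem, and only that one, depends on the auxiliary functions conjectured in \cite{CohnKumar} and constructed in the recent preprint \cite{OAI}.

Nonconvexity is essential for these results. For the convex total variation cost with controls on all of $\Omega$, Pieper and Vexler \cite{PV} proved that bounded targets give optimal controls in $H^{-1}(\Omega)$, which contain no point actuators at all. The closest earlier work is that of Pieper and Petrosyan \cite{PP} on neural networks, which builds on \cite{BB}. They prove that local minimizers are finitely supported for {\em separable} concave penalties and {\em Lipschitz} feature maps, and they bound the support by the number of data points when this number is finite. We borrow their idea of merging nearby mass. In \eqref{eq:P}, the penalty is not separable, the map $x\mapsto S\delta_x$ is not Lipschitz, and the data space is infinite-dimensional. We know of no earlier sharp count of the actuators of local minimizers in such a setting. Triangular lattices of weighted points were obtained in \cite{BPT} for a different energy, of Wasserstein type.

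Section~\ref{sec:prelim} fixes the setting and two elementary estimates. Section~\ref{sec:limit} treats $L^{1-2}$ and derives $\Phi$. Finite support and the general upper bound are proved in Section~\ref{sec:finite}, the sharp scaling laws in Section~\ref{sec:scaling}, and the planar asymptotics in Section~\ref{sec:lattice}. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We work throughout under the following assumptions.
\begin{enumerate}
\item[\bf(H1)] $\Omega\subset\R^n$ with $n\in\{2,3\}$ is open, bounded, and convex; $y_d\in L^2(\Omega)$ and $\beta>0$.
\item[\bf(H2)] $K\subset\Omega$ is compact and has nonempty interior.
\end{enumerate}
The $L^2$ norm and inner product are written $\|\cdot\|$ and $\la\cdot,\cdot\ra$, open balls are written $B(x,r)$, and $\widehat f(\xi):=\int f(x)e^{-2\pi ix\cdot\xi}dx$. Integrable functions are identified with measures, and $N(\mu)$ is the cardinality of $\supp\mu$. A {\em local minimizer} of \eqref{eq:P} is understood with respect to the norm $\|\cdot\|_1$. The letters $c,C$ denote positive constants depending {\em only on $n$}. The constants $c_*,C_*$ may also depend on $\Omega$, $K$, and the constants in (H3) below.

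By convexity, $-\Delta$ is an isomorphism from $X:=H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$, and $\|D^2\varphi\|\le\|\Delta\varphi\|$ on $X$; see \cite[Chapter~3]{Grisvard}. The {\em state} $S\mu\in L^2(\Omega)$ of a finite measure $\mu$ on $\Omega$ is defined by
\[
\la S\mu,-\Delta\varphi\ra=\int\varphi\,d\mu\quad\text{for all }\varphi\in X.
\]
The operator $S$ is injective. Since $X$ embeds compactly in $C(\overline\Omega)$, it maps weak$^*$ convergent sequences of $\M(K)$ to strongly convergent ones. In particular, $x\mapsto S\delta_x$ has a modulus of continuity $\omega$ on $K$, and $\min_{x\in K}\|S\delta_x\|>0$. The {\em adjoint state} of $\mu$ is the solution $p\in X$ of $-\Delta p=y_d-S\mu$. It satisfies
\begin{equation}\label{eq:expand}
J(\mu+\nu)-J(\mu)=-\int p\,d\nu+\frac12\|S\nu\|^2+\beta\big[\Phi(\mu+\nu)-\Phi(\mu)\big].
\end{equation}

Fix $\eta\in C_c^\infty(B(0,2))$ with $0\le\eta\le1$ and $\eta=1$ on $B(0,1)$, and put $\eta_{x,r}:=\eta((\cdot-x)/r)$. Fix also $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $K$.

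\begin{Lemma}\label{lem:basic}
{\bf(i)} If a measure $\nu$ is concentrated on $B(x,r)\subset\Omega$ and annihilates all affine functions, then $\|S\nu\|\le Cr^{2-n/2}\|\nu\|_1$.

{\bf(ii)} For any $q\in H^2(B(x,2r))$, we have
\[
\int\Delta q\,\Delta(\eta_{x,r}^4q)\ge\frac12\int_{B(x,r)}|D^2q|^2-Cr^{n-4}\sup_{B(x,2r)}q^2.
\]
\end{Lemma}
\begin{proof}
By the Sobolev and Poincar\'e inequalities and scaling, each $\varphi\in X$ differs on $B(x,r)$ from an affine function by at most $Cr^{2-n/2}\|D^2\varphi\|$. This gives (i) by duality.

For (ii), write $\eta$ for $\eta_{x,r}$ and put $A^2:=\int\eta^4|D^2q|^2$ and $G^2:=r^{-4}\int_{B(x,2r)}q^2$. Integration by parts shows that the left-hand side equals $\int D^2q:D^2(\eta^4q)$ and that $r^{-2}\int\eta^2|\nabla q|^2\le C(AG+G^2)$. Since
\[
|D^2(\eta^4q)-\eta^4D^2q|\le C\eta^2\big(r^{-1}\eta|\nabla q|+r^{-2}|q|\big),
\]
the left-hand side is at least $A^2-CA(AG+G^2)^{1/2}\ge\frac12A^2-CG^2$.
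\end{proof}

\section{Continuum Limit of the \texorpdfstring{$\ell^{1-2}$}{l1-2} Regularizer}\label{sec:limit}

The reduced problem of \cite[Section~5]{Khanh} is to minimize $f:=F+\beta L^{1-2}$ over
\[
U_{\rm ad}:=\{u\in L^2(\Omega)\mid\beta_1\le u\le\beta_2\},\qquad\beta_1<0<\beta_2,
\]
where $F$ is the sum of the tracking term and the quadratic control cost. On $U_{\rm ad}$, the function $F$ is Lipschitz with respect to the $L^1$ norm, and this is all we use about it.

\begin{Lemma}\label{lem:floor}
Let $L$ be such a Lipschitz constant, and put $v_\beta:=\min\big\{|\Omega|,\frac14\big(\frac{\beta}{\beta+L}\big)^2\big\}$. Every $L^2$-local minimizer $u$ of $f$ on $U_{\rm ad}$ satisfies $|\{u\ne0\}|\ge v_\beta$. Every global minimizer among the admissible controls that are constant on the cells $T$ of a mesh satisfies $|\{u\ne0\}|\ge v_\beta-\max_T|T|$.
\end{Lemma}
\begin{proof}
Let $b\in\{\beta_1,\beta_2\}$ have the larger modulus, let $E:=\{u\ne0\}$, and let $D\subset\Omega\setminus E$ with $|D|>0$. Since $\|u\|^2\le b^2|E|$, we get
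\[
f(u+b\mathbf 1_D)-f(u)\le|b||D|\Big(L+\beta-\frac{\beta}{2\sqrt{|E|+|D|}}\Big),
\]
which is negative if $|E|+|D|<v_\beta$. Take for $D$ an arbitrarily small set or an inactive cell, respectively.
\end{proof}

The floor $v_\beta$ increases to $\min\{|\Omega|,1/4\}$ as $\beta\to\infty$, whereas the $L^1$-optimal control vanishes for $\beta>L$. For any fixed $\beta$, the number of active cells is at least of order $h^{-n}$ as the mesh size $h$ tends to zero.

We now apply $\ell^{1-2}$ itself to the actuator strengths. Statements about meshes use the following assumption.
\begin{enumerate}
\item[\bf(H3)] $\mathcal T^h$ is a Borel partition of $K$ into cells with $\operatorname{diam}T\le h$ and $|T|\ge c_*h^n$, and $U^h$ is the space of functions that are constant on each cell. The linear operators $S^h:U^h\to L^2(\Omega)$ satisfy $\|S^h\nu-S\nu\|\le C_*h^{2-n/2}\|\nu\|_1$.
\end{enumerate}
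The last estimate holds for $S^h=S$, and for piecewise linear finite elements on quasi-uniform meshes \cite{Casas}. For $u^h\in U^h$, put $m(u^h):=(\int_Tu^h)_{T\in\mathcal T^h}$ and
\[
J^h(u^h):=\frac12\|S^hu^h-y_d\|^2+\beta\,\ell^{1-2}\big(m(u^h)\big).
\]

\begin{Theorem}\label{th:gamma}
{\bf(i)} The functional $\Phi$ is nonnegative and sequentially weak$^*$ lower semicontinuous, and
\begin{equation}\label{eq:coercive}
\|\mu\|_1\le C_*\big(\|S\mu\|+\Phi(\mu)\big).
\end{equation}
Consequently, \eqref{eq:P} has a global minimizer.

{\bf(ii)} If $u^h\ws\mu$ along a sequence $h\to0$, then $\liminf\ell^{1-2}(m(u^h))\ge\Phi(\mu)$. For each $\mu\in\M(K)$, there are $u^h\ws\mu$ with $\ell^{1-2}(m(u^h))\to\Phi(\mu)$.

{\bf(iii)} There is $h_0>0$ such that $\|u^h\|_1\le C_*\big(\|S^hu^h\|+\ell^{1-2}(m(u^h))\big)$ for $h\le h_0$. As $h\to0$, global minimizers of $J^h$ stay bounded, and their weak$^*$ cluster points solve \eqref{eq:P}.
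\end{Theorem}
\begin{proof}
Clearly $\|\cdot\|_2\le\|\cdot\|_1$. If $\nu\ge|\mu|$, then $\|\nu\|_2\le\|\mu\|_2+\|\nu\|_1-\|\mu\|_1$, and so $\Phi(\nu)\ge\Phi(\mu)$. Let $\mu_k\ws\mu$, and pass to a subsequence that realizes $\liminf\Phi(\mu_k)$ and along which $|\mu_k|\ws\nu\ge|\mu|$. The number $\|\mu_k\|_2^2$ is the mass that $|\mu_k|\otimes|\mu_k|$ gives to the diagonal of $K\times K$, which is closed. Hence $\limsup\|\mu_k\|_2\le\|\nu\|_2$, while $\|\mu_k\|_1\to\|\nu\|_1$. Thus $\liminf\Phi(\mu_k)\ge\Phi(\nu)\ge\Phi(\mu)$.

Write $\mu=a\delta_x+\mu'$, where $a=\mu(\{x\})$ has the largest possible modulus. Then
\[
\|\mu\|_2^2\le a^2+|a|\|\mu'\|_1\le\big(|a|+\tfrac12\|\mu'\|_1\big)^2,
\]
so $\|\mu'\|_1\le2\Phi(\mu)$. Together with $|a|\|S\delta_x\|\le\|S\mu\|+C_*\|\mu'\|_1$, this proves \eqref{eq:coercive}. The direct method completes (i).

For (ii), pick $x_T\in T$ and put $\widetilde u^h:=\sum_Tm_T(u^h)\delta_{x_T}$. Then $\widetilde u^h\ws\mu$ and $\Phi(\widetilde u^h)=\ell^{1-2}(m(u^h))$, which gives the lower limit. Given $\mu$, define $u^h$ by $m_T:=\mu(T)$. Then $u^h\ws\mu$. The monotonicity above and the inequality $\sum_T|\mu|(T)^2\ge\|\mu\|_2^2$ yield $\ell^{1-2}(m)\le\ell^{1-2}\big((|\mu|(T))_T\big)\le\Phi(\mu)$.

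Finally, $\|S^hu^h-S\widetilde u^h\|\le(C_*h^{2-n/2}+\omega(h))\|u^h\|_1$. Applying \eqref{eq:coercive} to $\widetilde u^h$ gives the estimate in (iii), and the rest of (iii) follows from (ii).
\end{proof}

\section{Finite Support and Mesh-Independent Sparsity of Local Minimizers}\label{sec:finite}

Since $\Phi(t\delta_x)=0$, formula \eqref{eq:expand} shows that $\mu=0$ can be a local minimizer only if $p=0$ on $K$, and hence only if $y_d=0$ a.e.\ in $\inte K$. Every other local minimizer carries its own length scale $\ell$.

\begin{Lemma}\label{lem:opt}
Let $\mu\ne0$ be a local minimizer of \eqref{eq:P} with adjoint state $p$. Then $\mu=\sum_im_i\delta_{x_i}$ is purely atomic, with distinct $x_i$ and $m_i\ne0$. Putting
\begin{equation}\label{eq:ell}
\lambda:=\beta/\|\mu\|_2,\qquad\ell:=\lambda^{1/(4-n)},
\end{equation}
we have the following assertions.

{\bf(i)} $|p|\le\beta$ on $K$, and $p(x_i)=\beta\sgn m_i-\lambda m_i$ for all $i$.

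{\bf(ii)} There is $\kappa_0>0$, depending only on $n$, such that each ball $B(x,r)\subset\Omega$ with $r\le\kappa_0\ell$ contains at most $n+2$ atoms.
\end{Lemma}
\begin{proof}
Suppose that $\mu$ has a nonzero nonatomic part. For any $r>0$, there is a Borel set $D$ with $\operatorname{diam}D\le r$ and $|\mu|(D)>0$ that contains no atom and on which $\mu$ has a constant sign $\sigma$. Let $\nu$ be the restriction of $|\mu|$ to $D$ normalized to mass one, and pick $x\in D$ with $\sigma p(x)\ge\int\sigma p\,d\nu$. For small $t>0$, adding $t\sigma(\delta_x-\nu)$ to $\mu$ preserves $\|\mu\|_1$ and increases $\|\mu\|_2^2$ by $t^2$. Thus \eqref{eq:expand} gives
\[
0\le\frac{t^2}{2}\omega(r)^2-\frac{\beta t^2}{\sqrt{\|\mu\|_2^2+t^2}+\|\mu\|_2},
\]
which is false for small $r$. Hence $\mu$ is purely atomic.

Differentiating $J(\mu+t\delta_{x_i})$ at $t=0$ gives the formula in (i), and this formula implies $|p(x_i)|\le\beta$. If $x\in K$ is not an atom, then $J(\mu+t\delta_x)-J(\mu)=-tp(x)+\beta|t|+O(t^2)$, and so $|p(x)|\le\beta$.

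Let $B(x,r)\subset\Omega$ contain $n+3$ atoms. There is a nonzero measure $\nu=\sum a_i\delta_{x_i}$ on them satisfying the $n+2$ linear conditions $\sum a_i=0$, $\sum a_ix_i=0$, and $\sum a_im_i=0$. The last condition gives $\|\mu+t\nu\|_2^2=\|\mu\|_2^2+t^2\|\nu\|_2^2$. The second derivative of $J(\mu+t\nu)$ at $t=0$ is nonnegative, and so Lemma~\ref{lem:basic}(i) yields
\begin{equation}\label{eq:second}
\lambda\|\nu\|_2^2\le\|S\nu\|^2\le Cr^{4-n}\|\nu\|_1^2\le C(n+3)r^{4-n}\|\nu\|_2^2.
\end{equation}
Therefore $r\ge c\ell$, which proves (ii).
\end{proof}

\begin{Theorem}\label{th:count}
Every local minimizer $\mu$ of \eqref{eq:P} is a finite sum of Dirac masses, and
\begin{equation}\label{eq:count}
N(\mu)\le C_*\big(1+\|y_d\|/\beta\big)^{2n/(4-n)}.
\end{equation}
Under {\rm(H3)}, the same bound holds for the number of cells on which a local minimizer of $J^h$ is nonzero, with $C_*$ independent of $h$.
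\end{Theorem}
\begin{proof}
Let $\mu\ne0$ and $d:=\operatorname{dist}(K;\partial\Omega)$. Covering $K$ by balls of radius $\min\{\kappa_0\ell,d\}$ centered in $K$ gives
\begin{equation}\label{eq:Nell}
N(\mu)\le C_*(1+\ell^{-n}).
\end{equation}
Differentiating $J(t\mu)$ at $t=1$ gives $\beta\Phi(\mu)=\la y_d-S\mu,S\mu\ra$. Hence $\|S\mu\|\le\|y_d\|$ and $\Phi(\mu)\le\|y_d\|^2/\beta$. By \eqref{eq:coercive},
\begin{equation}\label{eq:elllow}
\ell^{n-4}=\|\mu\|_2/\beta\le C_*\big(1+\|y_d\|/\beta\big)^2,
\end{equation}
and \eqref{eq:count} follows.

In the discrete case we may assume that $h\le h_0$, since otherwise the total number of cells is bounded. Let $m\ne0$ be the vector of strengths of a local minimizer, and define $\lambda,\ell$ by \eqref{eq:ell} with $\|m\|_2$ in place of $\|\mu\|_2$. Theorem~\ref{th:gamma}(iii) yields \eqref{eq:elllow} as before. Suppose that a ball $B(x,r)\subset\Omega$ with $r\ge h$ contains $n+3$ active cells. Choose a nonzero $\nu\in U^h$ on these cells that annihilates affine functions and has $m(\nu)\perp m$. The argument for \eqref{eq:second} and (H3) give
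\[
\lambda\|m(\nu)\|_2^2\le\|S^h\nu\|^2\le C_*r^{4-n}\|m(\nu)\|_2^2.
\]
This is impossible for $r:=\min\{c_*\ell,d\}$ with $c_*$ small. If $h\le r/2$, then each ball $B(x,r/2)$ with $x\in K$ therefore meets at most $n+2$ active cells. If $h>r/2$, then there are at most $C_*r^{-n}$ cells altogether. In both cases the count obeys \eqref{eq:Nell}.
\end{proof}

\section{Sharp Scaling Laws for the Number and Spacing of Actuators}\label{sec:scaling}

In this section, $\mu\ne0$ is a local minimizer of \eqref{eq:P}, and we keep the notation of Lemma~\ref{lem:opt}. If $-\Delta y_d=u\in L^2$ on an open subset of $\Omega$, then
\begin{equation}\label{eq:bih}
\int\Delta p\,\Delta\varphi=\int u\varphi-\int\varphi\,d\mu
\end{equation}
for all $\varphi\in H^2$ with compact support in that set. If $y_d=Su$, then \eqref{eq:bih} holds for all $\varphi\in X$. Call an atom {\em dominant} if $|m_i|>\frac34\|\mu\|_2$. There is at most one such atom, and Lemma~\ref{lem:opt}(i) gives
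\begin{equation}\label{eq:sign}
m_ip(x_i)\ge0\ \text{ for all atoms},\qquad m_ip(x_i)\ge\tfrac14\beta|m_i|\ \text{ for nondominant atoms}.
\end{equation}
We begin with two local estimates. The second shows that the actuators leave no holes much larger than $\ell$.

\begin{Lemma}\label{lem:local}
Let $-\Delta y_d=u\in L^2$ on $B(x,4r)\subset K$, and put $Q:=\int_{B(x,4r)}|u|+\beta r^{n-4}$. Then
\[
|\mu|(B(x,r))\le CQ\quad\text{and}\quad\int_{B(x,r)}|D^2p|^2\le C\beta Q.
\]
\end{Lemma}
\begin{proof}
Take $\varphi=\eta_{x,2r}^4p$ in \eqref{eq:bih}. Lemma~\ref{lem:basic}(ii), \eqref{eq:sign}, and $|p|\le\beta$ give
\[
\frac12\int_{B(x,2r)}|D^2p|^2+\sum_{x_i\in B(x,2r)}m_ip(x_i)\le C\beta Q.
\]
This proves the second estimate and shows that the nondominant atoms in $B(x,2r)$ have total variation at most $CQ$. Moreover, $|\int\eta_{x,r}\,d\mu|=|\int u\eta_{x,r}-\int p\,\Delta^2\eta_{x,r}|\le CQ$. This bounds the dominant atom if it lies in $B(x,r)$.
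\end{proof}

\begin{Lemma}\label{lem:holes}
There are $\e_0,\kappa_1>0$, depending only on $n$, with the following property. Let $-\Delta y_d=u$ with $0<a\le u\le2a$ on $B(x,r_0)\subset K$, and let $\beta\le\e_0ar_0^4$ and $\kappa_1\ell\le r_0$. Then $B(x,\kappa_1\ell)$ contains a positive atom of $\mu$.
\end{Lemma}
\begin{proof}
We iterate a local energy inequality, in the spirit of the energy methods for free boundaries \cite{ADS}. Put $q:=\beta-p$ and $B_r:=B(x,r)$. On $B_{r_0}$ we have $0\le q\le2\beta$ and $\Delta^2q=\mu-u$. Moreover, $q(x_i)=\lambda m_i$ at positive atoms and $q(x_i)\ge\beta$ at negative ones. Define
\[
M(r):=\sup_{B_r}q,\qquad\theta(r):=\frac{M(r)}{ar^4}.
\]
For $8r\le r_0$, we claim that
\begin{equation}\label{eq:mass}
|\mu|(B_{2r})\le C\big(ar^n+M(8r)r^{n-4}\big).
\end{equation}
If $B_{8r}$ contains a negative atom, then $\beta\le M(8r)$ and \eqref{eq:mass} follows from Lemma~\ref{lem:local}. Otherwise $\mu\ge0$ on $B_{8r}$, and \eqref{eq:mass} follows by testing the equation for $q$ with $\eta_{x,2r}$.

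Now test this equation with $\eta_{x,r}^4q$. Negative atoms contribute negative terms to $\int\eta_{x,r}^4q\,d\mu$, and a positive atom contributes at most $\lambda m_i^2$. Lemma~\ref{lem:basic}(ii) therefore gives
\[
\frac12\int_{B_r}|D^2q|^2+a\int_{B_r}q\le Cr^{n-4}M(8r)^2+\lambda|\mu|(B_{2r})^2.
\]
Divide by $a^2r^{n+4}$ and use \eqref{eq:mass}. For $\widetilde q(z):=q(x+rz)/(ar^4)$ on the unit ball, we obtain
\[
\|D^2\widetilde q\|_{L^2}^2+\|\widetilde q\|_{L^1}\le C\theta(8r)^2+C(\ell/r)^{4-n}\big(1+\theta(8r)\big)^2.
\]
Suppose that $\theta(8r)\le\e\le1$ and $(\ell/r)^{4-n}\le\e^2$, so that the right-hand side is at most $C\e^2$. The embedding $H^2\subset L^\infty$ on the unit ball is compact. Hence Ehrling's lemma gives, for any $\delta>0$,
\[
\theta(r)=\|\widetilde q\|_{L^\infty}\le\delta\|D^2\widetilde q\|_{L^2}+C_\delta\|\widetilde q\|_{L^1}\le C\delta\e+CC_\delta\e^2.
\]
Fixing $\delta$ with $C\delta\le1/2$, we conclude that $\theta(r)\le\e$ whenever $\e$ is small enough.

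Let $\e_0:=\e/2$, so that $\theta(r_0)\le\e$. By induction, $\theta(r)\le\e$ for all $r=8^{-j}r_0$ with $r\ge\e^{-2/(4-n)}\ell$. For $\kappa_1:=8\e^{-2/(4-n)}$, one of these radii satisfies $r\le\kappa_1\ell$. For this radius,
\[
\int\eta_{x,r/2}\,d\mu=\int u\,\eta_{x,r/2}+\int q\,\Delta^2\eta_{x,r/2}\ge(c-C\e)ar^n,
\]
with $c,C$ independent of $\e$. This is positive if $\e$ was chosen small enough.
\end{proof}

The first consequence is that \eqref{eq:count} cannot be improved.

\begin{Theorem}\label{th:worst}
For every sufficiently small $\beta$, there is a target with $\|y_d\|\le C_*$ for which all local minimizers of \eqref{eq:P} satisfy $N(\mu)\ge c_*\beta^{-2n/(4-n)}$.
\end{Theorem}
\begin{proof}
Fix disjoint balls $B(z_0,2r_0),B(z_1,2r_0)\subset K$. Fix $y_0\in L^2(\Omega)$ with $-\Delta y_0=1$ on the first ball and $y_0=0$ on the second, and fix a nonzero $\psi\in C_c^\infty(B(0,1))$. Put $r:=\beta^{2/(4-n)}$ and
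\[
y_d:=y_0+Lr^{-n/2}\psi\big((\cdot-z_1)/r\big).
\]
All local minimizers are nonzero. Taking $\varphi=-(\Delta\psi)((\cdot-z_1)/r)$ in \eqref{eq:bih} gives
\[
\int\varphi\,d\mu\ge cLr^{n/2-2}-C\beta r^{n-4}=(cL-C)/\beta.
\]
We can thus fix $L$, independently of $\beta$, so that $|\mu|(B(z_1,r))\ge1/\beta$. If $r\le\kappa_0\ell$, then this ball contains at most $n+2$ atoms, whence $\|\mu\|_2\ge c/\beta$ and $\ell^{4-n}\le C\beta^2$. So $\ell\le Cr$ in any case. By Lemma~\ref{lem:holes}, each ball of radius $\kappa_1\ell$ centered in $B(z_0,r_0)$ contains an atom, and hence $N(\mu)\ge c_*r^{-n}$.
\end{proof}

We turn to a fixed reachable target, under the following assumptions.
\begin{enumerate}
\item[\bf(A1)] $y_d=Su$, where $0\ne u\in L^2(\R^n)$ and $\supp u\subset\inte K$.
\item[\bf(A2)] Either $u\in H^{(n-1)/2}(\R^n)$, or the positive and negative parts of $u$ have disjoint supports.
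\end{enumerate}
In particular, (A2) holds for every $u\in H^1(\R^n)$ and for every $u\ge0$.

\begin{Theorem}\label{th:main}
Let {\rm(A1)} and {\rm(A2)} hold, and put $\rho:=(\beta/\|u\|)^{2/(8-n)}$. There are $c,C>0$, depending only on $n$, such that the following assertions hold for all sufficiently small $\beta$ and all local minimizers $\mu$ of \eqref{eq:P}.

{\bf(i)} $c\rho\le\ell\le C\rho$, and each ball of radius $c\rho$ contains at most $n+2$ atoms.

{\bf(ii)} The number of atoms satisfies
\[
c\,\frac{\|u\|_1^2}{\|u\|^2}\Big(\frac{\|u\|}{\beta}\Big)^{2n/(8-n)}\le N(\mu)\le C|K|\Big(\frac{\|u\|}{\beta}\Big)^{2n/(8-n)}.
\]

{\bf(iii)} If $u$ is continuous and nonzero near a given compact set $K'$, then each ball $B(x,C\rho)$ with $x\in K'$ contains an atom with the sign of $u(x)$. Here the threshold for $\beta$ also depends on $K'$.
\end{Theorem}
\begin{proof}
It suffices to argue along an arbitrary sequence $\beta\to0$ with corresponding local minimizers, which are nonzero by (A1). The symbols $O$ and $o$ may depend on $\Omega$, $K$, and $u$. Note that
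\begin{equation}\label{eq:scales}
\beta=\|u\|\rho^{4-n/2}=o(\rho^2),\qquad\|\mu\|_2=\beta\ell^{n-4}=\|u\|\rho^{n/2}(\rho/\ell)^{4-n}.
\end{equation}

{\bf Step~1:} {\em Upper bound for $\ell$.} By \eqref{eq:bih} with $\varphi=p$ and Lemma~\ref{lem:opt}(i),
\[
\|S\mu-y_d\|^2=\int up-\int p\,d\mu\le\beta\|u\|_1-\beta\Phi(\mu).
\]
Thus $S\mu\to Su$, the measures $\mu$ are bounded by \eqref{eq:coercive}, and $\mu\ws u$. In particular, $\liminf\|\mu\|_1\ge\|u\|_1>0$. On the other hand, \eqref{eq:Nell} gives
\[
\|\mu\|_1\le N(\mu)^{1/2}\|\mu\|_2\le C_*(1+\ell^{-n})^{1/2}\beta\ell^{n-4},
\]
which forces $\ell\to0$. Each cube of a grid with cubes of diameter $\kappa_0\ell$ then contains at most $n+2$ atoms. Consequently,
\begin{equation}\label{eq:riemann}
\limsup\ \ell^n\sum_i\varphi(x_i)^2\le C\int_K\varphi^2\quad\text{for all }\varphi\in C_c(\Omega).
\end{equation}
Choose $\varphi$ with $\|\varphi\|=1$ and $\la u,\varphi\ra>\|u\|/2$. For small $\beta$, the Cauchy--Schwarz inequality gives $\|u\|/2\le\int\varphi\,d\mu\le C\ell^{-n/2}\|\mu\|_2=C\beta\ell^{n/2-4}$. Hence
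\begin{equation}\label{eq:ellup}
\ell\le C\rho\quad\text{and}\quad\|\mu\|_2\ge c\|u\|\rho^{n/2}.
\end{equation}

{\bf Step~2:} {\em Localization.} Fix an open set $V\supset\supp u$ and $\zeta\in C_c^\infty(\inte K)$ with $0\le\zeta\le1$ and $\zeta=1$ on $V$. The set $D:=\supp\zeta\setminus V$ is a compact subset of $\inte K\setminus\supp u$. Cover it by finitely many fixed small balls. Lemma~\ref{lem:local} and $|p|\le\beta$ show that $|\mu|(D)=O(\beta)$ and that $p$, $\nabla p$, and $D^2p$ are $O(\beta)$ in $L^2(D)$. Taking $\varphi=(1-\zeta)p$ in \eqref{eq:bih}, we get
\[
\int(1-\zeta)|\Delta p|^2+\sum_i\big(1-\zeta(x_i)\big)m_ip(x_i)=O(\beta^2).
\]
By \eqref{eq:sign}, we have $\|\Delta p\|_{L^2(\Omega\setminus V)}=O(\beta)$, and the nondominant atoms outside $V$ have total variation $O(\beta)$. The test function $(1-\zeta)\chi$ now gives $\int(1-\zeta)\,d\mu=O(\beta)$, which bounds a dominant atom outside $\supp\zeta$. Thus
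\begin{equation}\label{eq:outside}
|\mu|(K\setminus V)=O(\beta).
\end{equation}
Let $\nu$ be the restriction of $\mu$ to $V$, and put $P:=\zeta p\in H^2(\R^n)$. For $\varphi\in H^2(\R^n)$, we have
\[
\int\Delta P\,\Delta\varphi-\int\Delta p\,\Delta(\zeta\varphi)=\int_D(2\nabla\zeta\cdot\nabla p+p\Delta\zeta)\Delta\varphi-\int_D\Delta p\,(2\nabla\zeta\cdot\nabla\varphi+\varphi\Delta\zeta).
\]
Together with \eqref{eq:bih} and \eqref{eq:outside}, this shows that
\begin{equation}\label{eq:whole}
|P|\le\beta,\qquad\Delta^2P=u-\nu+R\ \text{ in }\R^n,\qquad\|R\|_{H^{-2}(\R^n)}=O(\beta).
\end{equation}

{\bf Step~3:} {\em Separation of signs.} Fix $L\ge1$ and put $r:=L\rho$. Uniformly in $x\in V$,
\[
\int_{B(x,4r)}|u|\le Cr^{n/2}\|u\|_{L^2(B(x,4r))}=o(\rho^{n/2}),
\]
whereas $\beta r^{n-4}=L^{n-4}\|u\|\rho^{n/2}$. For small $\beta$, Lemma~\ref{lem:local} therefore applies with $Q\le2\beta r^{n-4}$. Since $L$ is arbitrary, its first estimate and \eqref{eq:outside} yield
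\begin{equation}\label{eq:small}
\max_i|m_i|=o(\rho^{n/2}).
\end{equation}
By \eqref{eq:ellup}, no atom is dominant. So the values of $p$ at two atoms of opposite signs differ by at least $\beta/2$. The second estimate of Lemma~\ref{lem:local} bounds $p(x+r\,\cdot)/\beta$ by $C$ in $H^2(B(0,1))$, and hence in the H\"older space $C^{0,1/2}$. Taking $L$ large, we conclude that atoms of $\nu$ with opposite signs are more than $2\rho$ apart.

Fix a radial function $0\le k\in C_c^\infty(B(0,1))$ with integral one, and put $k_\rho:=\rho^{-n}k(\cdot/\rho)$. All cross terms in $\|k_\rho*\nu\|^2$ are nonnegative, and so
\begin{equation}\label{eq:mollify}
\|\nu\|_2^2\le C\rho^n\|k_\rho*\nu\|^2.
\end{equation}

{\bf Step~4:} {\em Energy at the scale $\rho$.} The function $b(\xi):=1-\widehat k(\rho\xi)$ takes values in $[0,2]$ and is comparable to $\min\{1,\rho^2|\xi|^2\}$. We claim that
\begin{equation}\label{eq:energy}
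E:=\int|2\pi\xi|^4\,b\,|\widehat P|^2\,d\xi\le4\lambda\|\mu\|_2^2+o(\rho^4).
\end{equation}
Observe from Lemma~\ref{lem:opt}(i) that
\begin{equation}\label{eq:obstacle}
-\int(P-\psi)\,d\nu\le\lambda\|\mu\|_2^2\quad\text{whenever }|\psi|\le\beta.
\end{equation}

Suppose first that $u\in H^\gamma(\R^n)$ with $\gamma:=(n-1)/2$. We test \eqref{eq:whole} with $\varphi:=P-k_\rho*P$, which is an averaged form of the difference quotients used for higher-order obstacle problems \cite{Frehse}. Since $\|\varphi\|_{H^2}\le C\sqrt E+O(\beta)$, inequality \eqref{eq:obstacle} gives
\[
E\le\int b\,|\widehat u||\widehat P|\,d\xi+\lambda\|\mu\|_2^2+O\big(\beta\sqrt E+\beta^2\big).
\]
Fix $\e>0$ and split the integral at $|\xi|=\Xi:=(\e/\rho)^{1/(1+\gamma)}$. For $n=2,3$ we have $(2-\gamma)/(1+\gamma)=2-n/2$. Since $\|P\|=O(\beta)$, the low frequencies contribute at most
\[
C\rho^2\,\Xi^{2-\gamma}\|u\|_{H^\gamma}\|P\|=O\big(\e^{2-n/2}\rho^4\big),
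\]
with a constant independent of $\e$. The high frequencies contribute at most
\[
C\rho\sqrt E\,\Xi^{-1-\gamma}\Big(\int_{|\xi|>\Xi}|\xi|^{2\gamma}|\widehat u|^2\Big)^{1/2}=o(\rho^2)\sqrt E.
\]
Young's inequality and the arbitrariness of $\e$ prove \eqref{eq:energy}.

In the other case of (A2), fix $\sigma\in C_c^\infty(\R^n)$ with $|\sigma|\le1$ and $\sigma u=|u|$, and test \eqref{eq:whole} with $\varphi:=P-\beta\sigma$. Then $\la u,\varphi\ra\le0$, and \eqref{eq:obstacle} gives $\|\Delta P\|^2\le\lambda\|\mu\|_2^2+O(\beta\|\Delta P\|+\beta^2)$. Since $E\le2\|\Delta P\|^2$, we again obtain \eqref{eq:energy}.

{\bf Step~5:} {\em Conclusion.} We have $|\rho\xi|^4\,\widehat k(\rho\xi)^2\le Cb(\xi)$, and so \eqref{eq:whole} yields
\[
\|k_\rho*\nu\|\le\|u\|+C\rho^{-2}\sqrt E+O(\beta\rho^{-2}).
\]
Combining this with \eqref{eq:outside}, \eqref{eq:mollify}, and \eqref{eq:energy}, we get for small $\beta$
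\[
\|\mu\|_2^2\le C\rho^n\|u\|^2+C(\ell/\rho)^{4-n}\|\mu\|_2^2.
\]
Either $C(\ell/\rho)^{4-n}\ge1/2$, or $\|\mu\|_2^2\le2C\rho^n\|u\|^2$. By \eqref{eq:scales}, both alternatives give $\ell\ge c\rho$. Together with \eqref{eq:ellup} and Lemma~\ref{lem:opt}(ii), this proves (i).

The upper bound in (ii) is \eqref{eq:riemann} with $\varphi=\chi$. The lower bound follows from $N(\mu)\ge\|\mu\|_1^2/\|\mu\|_2^2$ and \eqref{eq:scales}. For (iii), apply Lemma~\ref{lem:holes} to $\pm(y_d,\mu)$ with $a=\frac23|u(x)|$ and a small radius $r_0$ independent of $x\in K'$.
\end{proof}

\section{Triangular Lattice Asymptotics in the Plane}\label{sec:lattice}

Let $n=2$. Denote by $\Lambda$ the triangular lattice of density one, by $\Lambda^*$ its dual, and by $g_t(x):=(4\pi t)^{-1}e^{-|x|^2/(4t)}$ the heat kernel. We use the following statement.
\begin{enumerate}
\item[\bf(CK)] For each $t>0$, there is a real radial Schwartz function $f_t$ such that $f_t\le g_t$ on $\R^2\setminus\{0\}$, $\widehat f_t\ge0$ on $\R^2$, $f_t=g_t$ on $\Lambda\setminus\{0\}$, and $\widehat f_t=0$ on $\Lambda^*\setminus\{0\}$.
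\end{enumerate}
Such functions were conjectured by Cohn and Kumar \cite{CohnKumar} and are constructed in \cite{OAI}; see also \cite[Section~4]{FP}. Since that source is a recent preprint whose proof we have not checked, we list (CK) as a hypothesis. The passage from Gaussians to a long-range energy through the heat kernel follows an idea of Petrache and Serfaty \cite{PS}. It applies to \eqref{eq:P} because the linear programming bound sees unequal positive weights only through their local average and the sum of their squares, and the latter is exactly what $\Phi$ rewards. Put
\[
Z:=\sum_{\xi\in\Lambda^*\setminus\{0\}}|2\pi\xi|^{-4}\approx0.00371,\qquad s:=\Big(\frac{\beta}{2Z\|u\|}\Big)^{1/3}.
\]

\begin{Theorem}\label{th:lattice}
Assume {\rm(CK)}, and let {\rm(A1)} hold with $0\le u\in C^2(\R^2)$. As $\beta\to0$, global minimizers $\mu=\sum_im_i\delta_{x_i}$ of \eqref{eq:P} have the following properties.

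{\bf(i)} $J(\mu)=\beta\|u\|_1-\big(\frac34+o(1)\big)\beta s\|u\|$, $\ \|\mu\|_2\sim s\|u\|$, and $\|S\mu-y_d\|\sim\sqrt Z\,s^2\|u\|$.

{\bf(ii)} For every $\psi\in C_c([0,\infty))$,
\[
\|\mu\|_2^{-2}\sum_{i,j}m_im_j\,\psi\big(|x_i-x_j|/s\big)\to\sum_{v\in\Lambda}\psi(|v|).
\]

{\bf(iii)} For every $\psi\in C_c(\R^2\times(0,\infty))$,
\[
s^2\sum_{m_i>0}\psi(x_i,m_i/s^2)\to\int_{\{u>0\}}\psi(x,u(x))\,dx.
\]
In particular, if $\e>0$ and $|\{u=\e\}|=0$, then the number of actuators of strength greater than $\e s^2$ is
\[
\big((2Z)^{2/3}|\{u>\e\}|+o(1)\big)\big(\|u\|/\beta\big)^{2/3},\qquad(2Z)^{2/3}\approx0.038.
\]
\end{Theorem}
\begin{proof}
For any $\nu\in\M(K)$, put $e(\nu):=\|S\nu-y_d\|$. We have $\|\nu\|_1=\nu(K)+2\|\nu^-\|_1$ and $\nu(K)-\|u\|_1=\la S\nu-y_d,-\Delta\chi\ra$. Hence
\begin{equation}\label{eq:split}
J(\nu)-\beta\|u\|_1=\tfrac12e(\nu)^2+O\big(\beta e(\nu)\big)+2\beta\|\nu^-\|_1-\beta\|\nu\|_2.
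\end{equation}

{\bf Step~1:} {\em Upper bound.} Let $\nu:=s^2\sum_{x\in s\Lambda}u(x)\delta_x$, so that $\|\nu\|_2\sim s\|u\|$. Let $W$ be the $\Lambda$-periodic solution of $-\Delta W=\sum_{v\in\Lambda}\delta_v-1$ with mean zero. By Parseval's identity, the mean of $W^2$ is $Z$. With $W_s:=W(\cdot/s)$, we have
\[
\nu-u=-s^2u\Delta W_s=-s^2\Delta(uW_s)+s^2\big[2\operatorname{div}(W_s\nabla u)-W_s\Delta u\big].
\]
The bracket tends weakly to zero in $H^{-1}(\Omega)$, and so its Dirichlet potential tends strongly to zero in $L^2(\Omega)$. Thus $e(\nu)^2\sim Zs^4\|u\|^2$. Since $\beta=2Z\|u\|s^3$, formula \eqref{eq:split} gives
\begin{equation}\label{eq:upper}
J(\mu)-\beta\|u\|_1\le\big(-\tfrac32+o(1)\big)Z\|u\|^2s^4.
\end{equation}

{\bf Step~2:} {\em Lower bound.} Put $\tau:=\|\mu\|_2/\|u\|$. By Theorem~\ref{th:main} and \eqref{eq:scales}, the lengths $\tau,\ell,\rho,s$ are comparable. From \eqref{eq:split} and \eqref{eq:upper} we get $e(\mu)=O(s^2)$ and $\|\mu^-\|_1=O(s)$. For a real radial Schwartz function $f$, define
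\[
\Gamma(f):=\|\mu\|_2^{-2}\sum_{i,j}m_im_jf\Big(\frac{x_i-x_j}{\tau}\Big)=\|u\|^{-2}\int\widehat f(\tau\xi)|\widehat\mu(\xi)|^2\,d\xi.
\]
Theorem~\ref{th:main}(i) gives $\sup_i\sum_j|f((x_i-x_j)/\tau)|=O(1)$. Hence $\Gamma(f)=O(1)$. By \eqref{eq:small}, the terms of $\Gamma(f)$ that involve a negative weight have absolute values adding up to
\begin{equation}\label{eq:negative}
O\big(s^{-2}\|\mu^-\|_1\max_j|m_j|\big)=o(1).
\end{equation}
Thus (CK) yields $\Gamma(g_t-f_t)\ge g_t(0)-f_t(0)-o(1)$. Since $\widehat\mu\to\widehat u$ pointwise, Fatou's lemma gives $\liminf\Gamma(f_t)\ge\widehat f_t(0)$. By Poisson summation,
\[
\liminf\Gamma(g_t)\ge g_t(0)-f_t(0)+\widehat f_t(0)=\sum_{v\in\Lambda}g_t(v)=:\Theta(t).
\]
The function $z:=S\mu-y_d$ is harmonic in $\Omega\setminus K$, and so $-\Delta(\chi z)=\mu-u+w$ in $\R^2$ with $\|w\|=O(e(\mu))=o(1)$. Since $\mu\ws u$ and $g_{\tau^2t}*u\to u$ uniformly, we have for each $t>0$
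\[
I(t):=\|u\|^{-2}\int\widehat g_t(\tau\xi)|\widehat\mu-\widehat u+\widehat w|^2\,d\xi=\Gamma(g_t)-1+o(1).
\]
The identity $\int_0^\infty t\,\widehat g_t(\xi)\,dt=|2\pi\xi|^{-4}$ and Poisson summation give
\begin{equation}\label{eq:heat}
\int_0^\infty tI(t)\,dt=\frac{\|\chi z\|^2}{\tau^4\|u\|^2}\le\frac{e(\mu)^2}{\tau^4\|u\|^2}=:ZY,\qquad\int_0^\infty t\big(\Theta(t)-1\big)\,dt=Z.
\end{equation}
By Fatou's lemma, $\liminf Y\ge1$. Now \eqref{eq:split} and \eqref{eq:upper} imply
\[
\tfrac12Y(\tau/s)^4-2\tau/s-o(1)\le\frac{J(\mu)-\beta\|u\|_1}{Z\|u\|^2s^4}\le-\tfrac32+o(1).
\]
The function $a\mapsto\frac12a^4-2a$ attains its minimum $-\frac32$ only at $a=1$. Hence $\tau/s\to1$ and $Y\to1$, which proves (i).

{\bf Step~3:} {\em The equality case.} We have $I\ge0$, $\liminf I\ge\Theta-1$, and $Y\to1$ in \eqref{eq:heat}. Therefore $I\to\Theta-1$ in $L^1(t\,dt)$. Every sequence $\beta\to0$ thus has a subsequence along which $\Gamma(g_t)\to\Theta(t)$ for a.e.\ $t$. By \eqref{eq:negative}, the Laplace transforms of the positive measures
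\[
\|\mu\|_2^{-2}\sum_{m_i,m_j>0}m_im_j\,\delta_{|x_i-x_j|^2/\tau^2}
\]
converge to that of $\sum_{v\in\Lambda}\delta_{|v|^2}$ almost everywhere on $(0,\infty)$, and hence everywhere by monotonicity. The continuity theorem for Laplace transforms \cite[Section~XIII.1]{Feller} gives vague convergence of these measures. With $\tau/s\to1$ and \eqref{eq:negative}, this proves (ii).

For (iii), consider the measures $s^2\sum_{m_i>0}\delta_{(x_i,m_i/s^2)}$ in the variables $(x,a)\in K\times(0,\infty)$. Their masses are bounded by Theorem~\ref{th:main}(ii), and their second moments in $a$ are at most $\|u\|^2+o(1)$ by (i). Since $\mu^+\ws u$, any vague cluster point $\Pi$ satisfies
\[
\int a^2\,d\Pi\le\|u\|^2,\qquad\int a\,u(x)\,d\Pi=\|u\|^2.
\]
Fix $\e>0$ and a number $d$ smaller than the minimal distance $d_\Lambda$ of $\Lambda$. In (ii), the diagonal terms $i=j$ already account for the term $v=0$. Hence only $o(s^{-2})$ pairs of distinct atoms with strengths above $\e s^2$ are closer than $ds$. By Thue's theorem on the densest packing of disks, a fixed square $D$ contains at most $\big((d_\Lambda/d)^2|D|+o(1)\big)s^{-2}$ atoms of such strength. Letting $d\to d_\Lambda$ and $\e\to0$, we see that the $x$-marginal of $\Pi$ is at most Lebesgue measure. Consequently,
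\[
0\le\int(a-u(x))^2\,d\Pi\le\int u^2\,d\Pi-\|u\|^2\le0.
\]
So $\Pi$ is carried by the graph of $u$, and its $x$-marginal is Lebesgue measure on $\{u>0\}$. This is the convergence in (iii). The counting formula follows, since the second moment bound prevents loss of mass as $a\to\infty$.
\end{proof}

\section{Concluding Remarks and Future Research}\label{sec:conc}

The continuum limit of $\ell^{1-2}$ is the functional $\Phi$ in \eqref{eq:Phi}. Unlike $L^{1-2}$, it produces finitely many actuators and a number of active cells that stays bounded under mesh refinement. We found the sharp order of this number for all local minimizers, both in the worst case and for regular reachable targets. In the setting of Theorem~\ref{th:lattice}, the actuators of nonnegligible strength spread uniformly over $\{u>0\}$, and the local size of $u$ affects only their strengths.

Several questions remain open. Our results concern local minimizers, whereas DC algorithms such as that of \cite{Khanh} are designed to find critical points. The measures $\nu$ in \eqref{eq:second} give explicit descent directions at overcrowded critical points, and it would be useful to build them into such an algorithm. Theorem~\ref{th:lattice}(iii) does not count actuators of strength $o(s^2)$, so the exact constant for $N(\mu)$ itself is not determined. The constants for $n=3$, variable coefficients, and control regions that reach $\partial\Omega$ are also left for future work.

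\end{document}
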